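# Label Protection from Gradient Moments in Split Learning: A Sharp Worst-Case Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The `Marvell` defense of Li et al. hides labels in split learning by adding class-dependent noise that is optimized for isotropic Gaussian gradients. We determine how far this approach can be taken when the gradients are only known to have the first $k$ moments of that model.

Let $k\ge4$ be fixed and even, and let the dimension $d$ grow, with fixed class proportions, fixed class variances $u,v$, and squared distance $O(d)$ between the class means. For Gaussian gradients, noise power $O(d)$ meets any fixed privacy target. Given only the moments, we show that the critical power is

$$P_*=\frac{\max(u,v)\,d^2}{k\log d}.$$

At every budget $cP_*$ we find the exact limit of the worst-case leak AUC, minimized over all class-dependent additive noise. When $u=v$, the same sharp threshold governs the symmetrized KL objective of Li et al. over all unbiased perturbations of a labeled gradient, including gradient-dependent ones. Finally, when both classes have standard Gaussian moments, the additive power required is $\Theta(d^2/(k\log(ed/k)))$ for all even $2\le k\le d$.

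## 1 Introduction

In two-party split learning, one party holds the features and the lower layers of a network, and the other holds the labels and the upper layers. The *label party* returns one cut-layer gradient per example to the *non-label party*. Li et al. (2022) showed that these gradients can expose the labels, which may record a purchase or a diagnosis. They measured the exposure by the *leak AUC* of the best scoring function and bounded it by a symmetrized KL divergence, sumKL. Their defense, `Marvell`, minimizes sumKL under a budget on the noise power.

To solve this optimization problem, they model each class's gradients as an isotropic Gaussian. The resulting noise depends only on means and variances, whereas their adversary may use any property of the true distributions. One might hope to close this gap cheaply, by checking more moments, using non-Gaussian noise, or raising the budget by a constant factor. We show that none of these is enough in the worst case, and we find the exact cost. Our contributions, in the regime of Section 3.1, are the following.

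1. We construct gradient distributions with $k$ exactly Gaussian moments, and an attack that applies to every additive noise distribution (Section 3.3).
2. For fixed even $k\ge4$, we find the exact limiting privacy-utility curve of class-dependent additive noise (Theorem 1). With power $o(d^2/\log d)$, the worst-case leak AUC tends to $1$.
3. For equal class variances, we show that gradient-dependent unbiased noise cannot move the threshold for sumKL (Theorem 2).
4. For standard Gaussian moments, we find the order of the required power for every even $k\le d$ (Theorem 3). Additive noise needs $k=\Omega(d)$ to return to power $O(d)$.

## 2 Related Work

**Label attacks and defenses.** Kariyappa and Qureshi (2021) recover labels by fitting a surrogate model to embeddings and gradients. Sun et al. (2022) bypass `Marvell` through the forward embeddings. These attacks are empirical and use example-level information. Ours sees one perturbed gradient, as in the original threat model. Yang et al. (2022) obtain differential privacy by computing each example's gradient under both labels. Their mechanism uses this extra input, so our lower bounds do not cover it.

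**Noise calibrated to a distribution.** Chen and Ohrimenko (2023) hide which of two distributions produced a release. Their moment-based mechanisms assume translates or Gaussians, and tolerate model error in max-divergence or $W_\infty$. The closest guarantee we know that uses moments alone is PAC privacy (Xiao and Devadas, 2023). It hides a whole vector of covariance $\Sigma$ with Gaussian noise of power $O((\operatorname{tr}\Sigma^{1/2})^2)$, which is $O(d^2)$ here. We show that hiding only the label saves a factor of order $k\log d$ and that additive noise can save no more. Chen and Niles-Weed (2022) use Hermite expansions to compare moment-matched distributions under growing Gaussian noise in fixed dimension. We also use such an expansion for Theorem 3.

**Coding and designs.** Our attack follows the idea that a randomly rotated codebook can be decoded under any noise of small enough power (cf. Lapidoth, 1996). The truncated second moment in our upper bound comes from channel resolvability (Han and Verdú, 1993). Niles-Weed and Zadik (2020) prove all-or-nothing transitions for nearly orthogonal finite priors in Gaussian noise. Here both the prior and the noise are optimized. Dillon (2025) uses $k$-wise independence to match $k$ Gaussian moments with $O(d^{k-1})$ points, and reaches the optimal $O(d^{k/2})$ with signed weights. Our sharp constant needs the exponent $k/2$ for a probability distribution, which we obtain by allowing a small spread around each point.

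## 3 Label Leakage Beyond Gaussian Gradients

### 3.1 Split Learning with Known Moments

**Problem setup.** The non-label party computes $f(X)\in\mathbb R^d$. The label party computes the logit $h(f(X))$ and its sigmoid $\tilde p$. For a label $y\in\{0,1\}$, the cut-layer gradient is $g=(\tilde p-y)\nabla h(f(X))$. Let $p=\Pr(y=1)\in(0,1)$, and let $\mu_y$ be the law of $g$ in class $y$.

Let $\mathcal M_k$ be the set of pairs $(\mu_0,\mu_1)$ whose joint moments of total degree at most $k$ equal those of

$$\mathcal N(\bar g_0,uI_d)\quad\text{and}\quad\mathcal N(\bar g_1,vI_d),$$

respectively. These two Gaussians are the model of Li et al. Write $\Delta=\bar g_1-\bar g_0$.

**Regime.** Except in Theorem 3, we fix $p$, the variances $u,v>0$ and an even $k\ge4$, and let $d\to\infty$ with $\|\Delta\|^2=O(d)$. Logarithms are natural, and

$$P_*=\frac{\max(u,v)\,d^2}{k\log d}.$$

### 3.2 Threat Model and Worst-Case Leakage

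**The defender.** An *additive scheme* sends $\tilde g=g+\eta_y$. The noise $\eta_y$ has mean zero and is independent of $g$ given $y$. Its law may depend on the known moments in any way. The *power* of the scheme is

$$p\,\mathbb E\|\eta_1\|^2+(1-p)\,\mathbb E\|\eta_0\|^2.$$

This is the family over which Li et al. pose their problem. By `Marvell` we mean the solution in their Theorem 2, evaluated at the population moments.

**The adversary.** The adversary knows the laws $Q_0,Q_1$ of $\tilde g$ and scores a single gradient. For independent $\tilde g_y\sim Q_y$, its best leak AUC is

$$\mathrm{AUC}^*(Q_1,Q_0)=\sup_r\Big[\Pr\big(r(\tilde g_1)>r(\tilde g_0)\big)+\tfrac12\Pr\big(r(\tilde g_1)=r(\tilde g_0)\big)\Big].$$

**The best guarantee.** With budget $P$, the smallest leak AUC that the moments can certify is

$$V_k(P)=\inf_{\text{additive schemes of power}\le P}\ \ \sup_{(\mu_0,\mu_1)\in\mathcal M_k}\mathrm{AUC}^*(Q_1,Q_0).$$

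### 3.3 A Codebook Attack

**A two-moment example.** For $d\ge2$, let $a_1,\dots,a_{d+1}$ be the vertices of a centered regular simplex with $\|a_i\|^2=d$. Take the head $h(z)=2(\max_i a_i\cdot z-d)$. Let $f(X)$ be a uniform vertex and $y$ an independent fair coin. The prediction $\tilde p=1/2$ is Bayes optimal, and $g=(1-2y)f(X)$.

Both classes have mean zero and covariance $I_d$, so `Marvell` adds no noise and computes a sumKL of zero. Yet the two supports are disjoint, and the leak AUC is $1$.

**Hiding a codebook behind $k$ moments.** The next lemma preserves this kind of structure while matching more moments (proof in Appendix A.2).

**Lemma 1.** *Fix an even $k\ge4$ and $\delta\in(0,1)$. There are independent, finitely supported random vectors $C,W\in\mathbb R^d$ such that:*

1. *$C+W$ has the moments of $\mathcal N(0,I_d)$ up to degree $k$;*
2. *$C$ is never zero, takes $N=O(d^{k/2})$ values, and satisfies $\|C\|^2/d\to1-\delta$ in probability;*
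3. *$W$ has mean zero and covariance $\delta I_d$.*

**The scoring function.** After rescaling, translating and possibly exchanging the labels, assume $u\le v=1$ and $\bar g_1=0$. For an orthogonal matrix $U$, let $\mu_1$ be the law of $U(C+W)$. Let $\mu_0$ be the law of $\bar g_0+\sqrt u\,(C+W)$, which does not depend on $U$. Put $t=\sqrt{(k+\delta)(\log d)/d}$ and

$$H=\Big\{x:\max_{a\in\operatorname{supp}C}\frac{Ua}{\|a\|}\cdot x>t\|x\|\Big\},\qquad B=\{x:\|x\|^2\le(1-2\delta)P_*\}.$$

The score is $1$ on $H$, $-1$ on $B\setminus H$, and $0$ elsewhere. Thus a gradient aligned with a codeword is declared positive, and a lightly perturbed gradient with no such alignment is declared negative. Scoring takes $O(d^{k/2+1})$ operations.

**Proposition 1.** *Fix $\delta\in(0,1/4)$. For any additive scheme, let $\theta_y=\Pr(\|\eta_y\|^2>(1-3\delta)P_*)$. There is a $U$ for which the score above has AUC at least $1-\theta_0\theta_1/2-o(1)$. The error term is uniform over schemes.*

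The proof is in Appendix A.3. These distributions can occur as cut-layer gradients. Assign a distinct embedding $z$ to each of the finitely many pairs $(y,g)$, and choose a smooth $h$ with $h(z)=0$ and $\nabla h(z)=2(1-2y)g$.

## 4 Optimal Protection and Its Limits

### 4.1 The Exact Privacy-Utility Curve

**Noise above the threshold.** Gaussian noise with slightly more power than $P_*$ protects every pair in $\mathcal M_k$ (proof in Appendix A.4).

**Proposition 2.** *Fix $\delta>0$. Let $e_\Delta$ be a unit vector along $\Delta$, chosen arbitrarily if $\Delta=0$. Add $\mathcal N(0,\Sigma_\delta)$ noise to both classes, where*

$$\Sigma_\delta=\frac{(1+\delta)P_*}{d}\,I_d+\max(u,v)\,d^{3/2}\,e_\Delta e_\Delta^\top .$$

*The power is $(1+\delta+o(1))P_*$. Uniformly over $\mathcal M_k$, both $\mathrm{TV}(Q_1,Q_0)$ and*

$$\mathrm{sumKL}=\mathrm{KL}(Q_1\|Q_0)+\mathrm{KL}(Q_0\|Q_1)$$

*are at most $d^{-\Omega(1)}$.*

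Like the `Marvell` covariance, $\Sigma_\delta$ is a multiple of the identity plus a rank-one term along $\Delta$. Here the rank-one term takes a vanishing share of the power.

**Smaller budgets.** Together, the two propositions determine the whole trade-off (proof in Appendix A.5).

**Theorem 1.** *In the regime of Section 3.1, let $q=\min(p,1-p)$. For every fixed $c>0$,*

$$\lim_{d\to\infty}V_k(cP_*)=\begin{cases}1-\dfrac{c^2}{8p(1-p)},&c\le2q,\\[2ex]1-\dfrac{c-q}{2(1-q)},&2q\le c\le1,\\[2ex]\dfrac12,&c\ge1.\end{cases}$$

The limit is approached by adding $\mathcal N(0,\Sigma_\delta)$ to a random fraction of each class and leaving the other gradients untouched.

### 4.2 Gradient-Dependent Perturbations

The `max_norm` heuristic of Li et al. suggests letting the noise depend on the gradient. Call any randomized map $(g,y)\mapsto\tilde g$ with $\mathbb E[\tilde g\mid g,y]=g$ an *unbiased scheme*. It has budget $P$ if $\mathbb E\|\tilde g-g\|^2\le P$ for every pair in $\mathcal M_k$. Let $K_k(P)$ be the infimum, over such schemes, of the worst-case sumKL on $\mathcal M_k$.

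**Theorem 2.** *In the regime of Section 3.1, suppose $u=v$. For fixed $c>1$, $K_k(cP_*)\to0$. For fixed $c\in(0,1)$,*

$$\liminf_{d\to\infty}\frac{K_k(cP_*)}{\log d}\ \ge\ \frac k2\Big(\frac1c-1\Big).$$

The proof is in Appendix A.6. The AUC bound of Li et al. needs $\mathrm{sumKL}<4$. Below the threshold and for large $d$, no unbiased scheme satisfies this condition on all of $\mathcal M_k$.

### 4.3 A Growing Number of Moments

We now let $k$ vary with $d$, and include the case $k=2$ (proof in Appendix A.7).

**Theorem 3.** *Let $\bar g_0=\bar g_1$ and $u=v=1$. For every $\alpha\in(0,1/2)$ there are constants $a,A,d_0>0$ such that, for all $d\ge d_0$, all even $2\le k\le d$ and all $p\in(0,1)$,*

$$V_k\Big(\frac{a\,d^2}{k\log(ed/k)}\Big)\ge1-\alpha,\qquad V_k\Big(\frac{A\,d^2}{k\log(ed/k)}\Big)\le\frac12+\alpha .$$

*Isotropic Gaussian noise achieves the second bound.*

## 5 Comparing the Trade-offs

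- **[`Marvell`]** Its budget is $s\|\Delta\|^2=O(d)$ for fixed $s$. When $u=v$, the Gaussian calculation gives $\mathrm{sumKL}\le1/s$, and hence a leak AUC of at most $1/2+1/(2\sqrt s)$. By Theorem 1, its worst-case leak AUC on $\mathcal M_k$ tends to $1$.

- **[Class dependence]** Take $p=0.1$ and budget $P_*/2$. By Propositions 1 and 2, the limiting worst-case leak AUC is $1$ for common isotropic Gaussian noise. It is $7/8$ for the best noise common to both classes, and $7/9$ for the best class-dependent noise.

- **[Knowing the distributions]** Given $\mu_0$ and $\mu_1$, add to each gradient an independent centered sample from the other class. The two laws become translates. Further noise $\mathcal N(0,\Delta\Delta^\top/\epsilon)$ then gives $\mathrm{sumKL}\le\epsilon$ by data processing, at total power $O(d)$ for fixed $\epsilon$. So the extra factor of order $d/\log d$ is the cost of knowing only moments.

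- **[Additivity is needed in Theorem 1]** Consider the standard sparsifier that sends $\bar g_0+(g-\bar g_0)/\alpha$ with probability $\alpha$, and $\bar g_0$ otherwise. It is unbiased, has power $O(d/\alpha)$, and has leak AUC at most $1/2+\alpha$. It also discloses an $\alpha$ fraction of the gradients exactly. This is why Theorem 2 concerns sumKL rather than AUC.

## 6 Conclusion

Replacing the Gaussian assumption behind `Marvell` by a fixed even number $k\ge4$ of Gaussian moments raises the required additive noise power from $O(d)$ to order $d^2/\log d$. We found the sharp constant and the exact limiting leak AUC at every multiple of the threshold. These are worst-case results about one released gradient. They do not say that typical trained networks produce the hard distributions.

**Open questions.** What is the sharp threshold for anisotropic covariances? Which testable properties of the gradients, other than low-degree moments, permit additive noise of power $O(d)$?

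## A Appendix

### A.1 Preliminaries

**AUC and total variation.** We have

$$\tfrac12+\tfrac12\mathrm{TV}(Q_1,Q_0)\le\mathrm{AUC}^*(Q_1,Q_0)\le\tfrac12+\mathrm{TV}(Q_1,Q_0).\tag{1}$$

Indicator scores give the first inequality. For the second, replacing $Q_1$ by $Q_0$ changes the AUC of any score by at most the total variation, and makes it $1/2$.

**The sphere.** Let $S$ be a uniform unit vector in $\mathbb R^d$. Since $\mathbb ES_1^{2j}\le(2j-1)!!/d^j$, for every vector $x$ and every $t>0$,

$$\mathbb Ee^{x\cdot S}\le e^{\|x\|^2/(2d)},\qquad\Pr(S\cdot x>t\|x\|)\le e^{-dt^2/2}.\tag{2}$$

Also, a cap of angular radius $\vartheta\le\pi/2$ has probability at most $\sin^{d-1}\vartheta$. Indeed, its convex hull lies in a ball of radius $\sin\vartheta$, and surface area is monotone on convex bodies.

**Gaussian shifts.** Let $Z\sim\gamma=\mathcal N(0,I_d)$ be independent of everything else. The density of $x+Z$ with respect to $\gamma$ is $L_x(z)=e^{x\cdot z-\|x\|^2/2}$, and $\int L_xL_{x'}\,d\gamma=e^{x\cdot x'}$. In the Hermite expansion $L_x=\sum_{j\ge0}L_x^{(j)}$, the $j$th term is a homogeneous polynomial of degree $j$ in $x$, and

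$$\int L_x^{(i)}L_{x'}^{(j)}\,d\gamma=\mathbf 1_{i=j}\frac{(x\cdot x')^j}{j!}.\tag{3}$$

For a scalar random variable $T$, write $\|T\|_k=(\mathbb E|T|^k)^{1/k}$.

### A.2 Proof of Lemma 1

**One coordinate.** The vector of the first $k$ moments of $\mathcal N(0,\delta)$ is interior to the convex hull of $\{(x,\dots,x^k):x\in\mathbb R\}$. Otherwise a supporting or separating hyperplane would give a nonzero, nonnegative polynomial with Gaussian mean zero.

Let $\zeta$ be $\sqrt{(1-\delta)/m}$ times a sum of $m$ independent uniform signs. Its cumulants satisfy $\kappa_1=0$, $\kappa_2=1-\delta$, and $\kappa_j\to0$ as $m\to\infty$ for $j\ge3$. So the vector $(0,\delta,-\kappa_3,\dots,-\kappa_k)$ tends to the cumulant vector of $\mathcal N(0,\delta)$.

Moments are polynomials in cumulants. Hence, for some odd $m=m(k,\delta)$, this vector consists of the first $k$ cumulants of a finitely supported variable $\omega$. If $\omega$ is independent of $\zeta$, then $\zeta+\omega$ has the first $k$ moments of $\mathcal N(0,1)$.

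**All coordinates.** For $n=2^r-1$, there are $n$ uniform, $k$-wise independent signs on a sample space of size $2(n+1)^{k/2}$ (Alon, Babai and Itai, 1986, Proposition 6.5). We therefore have $dm$ such signs $\varepsilon_{ij}$ on a space of size at most $2(2dm)^{k/2}$. Set

$$C_i=\sqrt{(1-\delta)/m}\,\sum_{j=1}^m\varepsilon_{ij},$$

and let $W_1,\dots,W_d$ be independent copies of $\omega$, independent of the signs.

A polynomial of degree at most $k$ in $C+W$ has degree at most $k$ in the signs. Its expectation is thus the same as for fully independent signs, which proves (1). For the same reason, and since $k\ge4$, $\|C\|^2$ has mean $(1-\delta)d$ and variance $O(d)$. As $m$ is odd, $C\ne0$. This proves (2), and (3) holds by construction. ∎

### A.3 Proof of Proposition 1

Draw $U$ from Haar measure, independently of everything else. We bound three kinds of error.

**Leaving $B$.** In both classes, $\mathbb E\|g\|^2=O(d)=o(P_*)$. The triangle and Markov inequalities give, for every $U$,

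$$Q_y(B^c)\le\theta_y+o(1).$$

**False alarms.** In class $0$, $\tilde g$ is independent of $U$. By (2) and a union bound,

$$\mathbb E_UQ_0(H)\le Ne^{-dt^2/2}=O(d^{-\delta/2}).$$

**Missed codewords.** In class $1$, the vector $S=UC/\|C\|$ is uniform on the sphere and independent of $\eta_1$. We have

$$S\cdot\tilde g=\|C\|+\frac{C\cdot W}{\|C\|}+S\cdot\eta_1.$$

The middle term has second moment $\delta$. Outside an event of probability $o(1)$, $\tilde g\in B$ implies $\|\eta_1\|^2\le P_*$. Moreover,

$$\mathbb E\big[(S\cdot\eta_1)^2\mathbf 1\{\|\eta_1\|^2\le P_*\}\big]\le P_*/d=o(d).$$

So, outside an event of probability $o(1)$, $\tilde g\in B$ implies $S\cdot\tilde g\ge\sqrt{(1-3\delta/2)d}$. On $B$ we also have

$$t^2\|\tilde g\|^2\le(1+\delta/k)(1-2\delta)d\le(1-7\delta/4)d.$$

Therefore $\mathbb E_UQ_1(B\setminus H)=o(1)$.

**Conclusion.** Fix $U$ with $Q_0(H)+Q_1(B\setminus H)=o(1)$. Outside these two events, $r(\tilde g_1)\ge0\ge r(\tilde g_0)$, and a tie requires both gradients to lie outside $B$. Thus

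$$1-\mathrm{AUC}(r)\le Q_0(H)+Q_1(B\setminus H)+\tfrac12Q_0(B^c)Q_1(B^c)\le\tfrac12\theta_0\theta_1+o(1).$$

None of the error bounds depends on the noise laws. ∎

### A.4 Proof of Proposition 2

The power is $\operatorname{tr}\Sigma_\delta=(1+\delta+o(1))P_*$. Normalize so that $\max(u,v)=1$ and $\bar g_0=0$, and put $\lambda=k(\log d)/(1+\delta)$.

For either class, let $Y=\Sigma_\delta^{-1/2}g$, so that the whitened release is $Y+Z$. Up to degree $k$, $Y$ has the moments of some $\mathcal N(b,\Gamma)$ with $\|b\|^2=O(d^{-1/2})$ and $\Gamma\preceq(\lambda/d)I$. Let $Y'$ be an independent copy. The following quantities depend only on those moments, so we may compute them for the Gaussian:

$$\mathbb E\|Y\|^2\le\lambda+o(1),\qquad\operatorname{Var}\|Y\|^2=2\operatorname{tr}\Gamma^2+4b^\top\Gamma b=O(\lambda^2/d),$$

$$\|Y\cdot Y'\|_k\le\|b\|^2+O\big(\|b\|\sqrt{\lambda/d}\big)+O(\lambda/\sqrt d)=O(\lambda/\sqrt d).$$

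**Total variation.** Define $\rho>0$ by $\lambda/2=(k/2-3\rho)\log d$, and set $M=d^{k/2-2\rho}$. The density of $Y+Z$ is $F=\mathbb E_YL_Y$. Truncate it to $\hat F=\mathbb E_Y[L_Y\mathbf 1\{L_Y\le M\}]$.

Let $\ell=\|Y\|^2/2+Y\cdot Z$. The mass removed is

$$\beta=\Pr(\ell>\log M)\le\Pr(\|Y\|^2>\lambda+1)+\exp\Big(-\frac{(\rho\log d-1/2)^2}{2(\lambda+1)}\Big)\le d^{-\Omega(1)}.$$

The inner product of the truncations of $L_x$ and $L_{x'}$ is at most $\min(e^{x\cdot x'},M)$. Take $\epsilon=d^{-\rho/k}$. Markov's inequality for the $k$th moment gives

$$\int\hat F^2d\gamma\le e^\epsilon+M\Pr(Y\cdot Y'>\epsilon)\le e^\epsilon+O(d^{-\rho}\lambda^k)\le1+d^{-\Omega(1)}.$$

Consequently,

$$\int|F-1|\,d\gamma\le\beta+\Big(\int\hat F^2d\gamma-1+2\beta\Big)^{1/2}\le d^{-\Omega(1)}.$$

This holds for both class densities $F_0$ and $F_1$, which proves the total variation bound.

**SumKL.** We claim that $\int F_{y'}\log^2F_y\,d\gamma=O(\lambda^2)$ for all $y,y'\in\{0,1\}$.

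Jensen's inequality gives $\log F_y(z)\ge b_y\cdot z-\lambda/2-o(1)$. Since $b_y\cdot z$ has second moment $o(1)$ under $F_{y'}\,d\gamma$, this bounds the negative part of the logarithm.

For the positive part, take $Y$ from class $y'$ and split according to whether $L_Y\le e^{\tau/2}$. For $\tau>0$,

$$\int_{\{F_y>e^\tau\}}F_{y'}\,d\gamma\le\Pr(\ell>\tau/2)+e^{\tau/2}\gamma(F_y>e^\tau)\le\Pr(\ell>\tau/2)+e^{-\tau/2}.$$

Integrating against $2\tau\,d\tau$ gives at most $4\mathbb E\ell^2+8=O(\lambda^2)$, which proves the claim.

Finally, Cauchy–Schwarz gives

$$\mathrm{sumKL}\le\Big(\int|F_1-F_0|\,d\gamma\Big)^{1/2}\Big(\int(F_1+F_0)\log^2\frac{F_1}{F_0}\,d\gamma\Big)^{1/2}\le d^{-\Omega(1)}.\qquad∎$$

### A.5 Proof of Theorem 1

Let

$$\phi(c)=\max\{\theta_0\theta_1:\ \theta_0,\theta_1\in[0,1],\ p\theta_1+(1-p)\theta_0\le c\}.$$

For $c\le2q$, the maximum has $p\theta_1=(1-p)\theta_0=c/2$, so $\phi(c)=c^2/(4p(1-p))$. For $2q\le c\le1$, the minority class has $\theta=1$, so $\phi(c)=(c-q)/(1-q)$. For $c\ge1$, $\phi(c)=1$. Thus $\phi$ is continuous, and we must show that $V_k(cP_*)\to1-\phi(c)/2$.

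**Lower bound.** For a scheme of power at most $cP_*$, Markov's inequality shows that the numbers in Proposition 1 satisfy $p\theta_1+(1-p)\theta_0\le c/(1-3\delta)$. Hence

$$V_k(cP_*)\ge1-\tfrac12\phi\big(c/(1-3\delta)\big)-o(1).$$

**Upper bound.** Let $(\theta_0,\theta_1)$ attain $\phi(c)$. In class $y$, add $\mathcal N(0,\Sigma_\delta)$ with probability $\theta_y/(1+2\delta)$, and add nothing otherwise. For large $d$, the power is at most $cP_*$.

In an independent positive-negative pair, both gradients receive noise with probability $\phi(c)/(1+2\delta)^2$. Conditional on this event, every score has AUC at most $1/2+o(1)$, by Proposition 2 and (1). Therefore

$$V_k(cP_*)\le1-\frac{\phi(c)}{2(1+2\delta)^2}+o(1).$$

Let $d\to\infty$ and then $\delta\to0$ in both bounds. ∎

### A.6 Proof of Theorem 2

The case $c>1$ follows from Proposition 2. Let $c<1$, normalize $u=v=1$, and fix an unbiased scheme with budget $P=cP_*$.

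Take $C,W$ from Lemma 1 and an independent Haar matrix $U$. For each value of $U$, the laws of $\bar g_y+U(C+W)$ form a pair in $\mathcal M_k$. Averaging the budget over $U$ shows that some class has average noise power at most $P$. Call it class $1$, and translate so that $\bar g_1=0$.

Let $\tilde g$ be the release for this class, and let $Q_1^U$ be its law given $U$. Now give class $0$ any fixed admissible law, with release law $Q_0$. Then

$$\mathbb E_U\mathrm{KL}(Q_1^U\|Q_0)\ge I(U;\tilde g)\ge I(U,C;\tilde g)-\log N\ge I(S;\tilde g)-\log N,\tag{4}$$

where $S=UC/\|C\|$ is uniform on the sphere. The second inequality is the chain rule, since $C$ takes $N$ values.

Let $m=\mathbb E[S\mid\tilde g]$. Apply the variational formula for KL to the conditional law of $S$, with test function $x\mapsto d\,(m\cdot x)$. By (2), the divergence of that law from the uniform law is at least $d\|m\|^2/2$. Hence

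$$I(S;\tilde g)\ge\tfrac d2\,\mathbb E\|m\|^2.$$

Unbiasedness gives

$$\mathbb E[m\cdot\tilde g]=\mathbb E[S\cdot U(C+W)]=\mathbb E\|C\|,\qquad\mathbb E\|\tilde g\|^2\le d+P.$$

By Cauchy–Schwarz and Lemma 1,

$$I(S;\tilde g)\ge\frac{d\,(\mathbb E\|C\|)^2}{2(d+P)}=(1-\delta-o(1))\frac{k\log d}{2c}.$$

Insert this into (4), use $\log N\le\frac k2\log d+O(1)$, and let $\delta\to0$ after $d\to\infty$. ∎

### A.7 Proof of Theorem 3

Translate the common mean to zero. Write $\xi=ed/k$ and $\Lambda=k\log\xi$, so that $k\le\Lambda\le d$.

**Lower bound.** The case $k=2$ follows from $k=4$, because $\mathcal M_4\subset\mathcal M_2$ and the two values of $\Lambda$ differ by a factor of at most $2$. So assume $k\ge4$.

Tchakaloff's theorem states that a law on $\mathbb R^d$ with finite moments up to degree $k$ shares them with a law on at most $\binom{d+k}{k}$ points (Bayer and Teichmann, 2006). Applied to $\mathcal N(0,I_d)$, it gives a vector $C$ with at most $(2\xi)^k\le e^{2\Lambda}$ values. Since $\operatorname{Var}\|C\|^2=2d$, we have $\Pr(\|C\|^2<d/2)\le8/d$.

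Let $P=\epsilon^2d^2/\Lambda$ for a small $\epsilon>0$. Some class has noise $\eta$ with $\mathbb E\|\eta\|^2\le P$. Give that class the law of $UC$, with $U$ Haar, and give the other class the law $\mathcal N(0,I_d)$. On $\{C\neq0\}$ put $S=UC/\|C\|$. By Markov's inequality, the bounds

$$\|C\|^2\ge d/2,\qquad\|\eta\|^2\le\epsilon d^2/\Lambda,\qquad|S\cdot\eta|\le\sqrt{d/8}$$

hold together except with probability $8/d+\epsilon+8\epsilon^2$.

When they hold, $UC+\eta$ has component at least $\sqrt{d/8}$ along $S$, and its orthogonal component has norm at most $\|\eta\|$. Its angle with $S$ is therefore at most the acute angle $\vartheta$ given by $\cot^2\vartheta=\Lambda/(8\epsilon d)$.

Consider the test that accepts nonzero vectors within angle $\vartheta$ of a rotated nonzero value of $C$. The other class is independent of $U$. By the cap bound, it is accepted with probability at most

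$$e^{2\Lambda}\Big(1+\frac{\Lambda}{8\epsilon d}\Big)^{-(d-1)/2}\le(8e^8\epsilon)^{\Lambda/4}\le8e^8\epsilon.$$

Here we used $\log(1+xb)\ge x\log(1+b)$ with $x=\Lambda/d\le1$, and then $\Lambda\ge4$ and $8e^8\epsilon\le1$.

Some $U$ therefore gives total variation at least $1-O(\epsilon)-8/d$. By (1), the lower bound follows for small $\epsilon$ and large $d$.

**Upper bound.** Add $\mathcal N(0,\sigma^2I_d)$ to both classes, where $\sigma^2=Ad/\Lambda$ and $A\ge16e$. For either class, let $Y=g/\sigma$ and $T=Y\cdot Y'$, with $Y'$ an independent copy.

The Gaussian moments give $\mathbb E\|g\|^k\le(2d)^{k/2}$ and $\mathbb E(g\cdot g')^k\le(2kd)^{k/2}$. Since $\log\xi\le(4/e)\xi^{1/4}$,

$$\|T\|_k\le\frac kA\sqrt{\frac{2e}{\xi}}\,\log\xi\le\frac{4k}{A}\,\xi^{-1/4}.\tag{5}$$

Let $E=\{\|g\|^2\le Ad/4\}$, and let $E'$ be the same event for the copy. Then $\Pr(E^c)\le(8/A)^{k/2}$. On $E\cap E'$ we have $e^{|T|}\le\xi^{k/4}$.

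Put $R_x=\sum_{j\le k/2}L_x^{(j)}$. The function $\mathbb E_YR_Y$ is the same for both classes, because their moments agree. We bound the three terms of

$$\mathbb E_YL_Y-\mathbb E_YR_Y=\mathbb E_Y[(L_Y-R_Y)\mathbf 1_E]+\mathbb E_Y[L_Y\mathbf 1_{E^c}]-\mathbb E_Y[R_Y\mathbf 1_{E^c}].$$

For the first term, use (3), (5), $j!\ge(j/e)^j$, and $\sum_{j\ge k}|T|^j/j!\le|T|^ke^{|T|}/k!$. Its squared $L^2(\gamma)$ norm is at most

$$\sum_{k/2<j<k}\frac{\|T\|_k^j}{j!}+\frac{\|T\|_k^k}{k!}\,\xi^{k/4}\le\sum_{j\ge2}\Big(\frac{8e}A\Big)^j+\Big(\frac{4e}A\Big)^k=O(A^{-2}).$$

The second term has $L^1(\gamma)$ norm $\Pr(E^c)\le8/A$.

By (3) and Cauchy–Schwarz, the squared $L^2(\gamma)$ norm of the third term is at most

$$\Pr(E^c)\sum_{j\le k/2}\frac{\|T\|_k^j}{j!}\le\Big(\frac8A\Big)^{k/2}e^{4k/A}\le\frac{8e}A.$$

Both class densities are thus within $O(A^{-1/2})$ of the same function in $L^1(\gamma)$, with absolute constants. By (1), the leak AUC is at most $1/2+\alpha$ once $A$ is large enough in terms of $\alpha$. The power is $d\sigma^2=Ad^2/\Lambda$. ∎
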